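\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\hx}{\widehat x}
\newcommand{\hb}{\widehat b}
\newcommand{\hz}{\widehat z}
\newcommand{\hF}{\widehat F}
\newcommand{\tF}{\widetilde F}
\newcommand{\oq}{\overline q}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Rational taxation of a fishery on a fixed calendar}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Myopic agents with continuous revenue functions harvest one population and pay a proportional tax, which is revised at prescribed dates at most $h$ apart. The growth function is $C^1$ and positive between extinction and the carrying capacity, but need not be concave. We assume that the untaxed fleet exhausts the stock, and that the marginal growth rate exceeds the discount rate at zero and equals it at finitely many points. We construct a tax which, however the agents break ties, brings the biomass within $O(h)$ of a ``golden rule'' level and loses $o(h)$ of the cooperative revenue. If the growth function is $C^2$ with non-zero second derivative at this level, the loss can be made $o(h/\log(1/h))$. Neither rate can be improved within its class of models. For $C^2$ growth and almost every discount rate the loss is $O(h^2)$. Under further regularity and non-resonance conditions we find the exact coefficient of $h^2$ in the least loss on a uniform calendar. The marginal value tax does not attain it in general.
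\end{abstract}

\maketitle

\section{Introduction}
A fisherman who shares a stock with many others has no reason to pay for the future growth of the fish he takes. The resulting dissipation of rent is a classical subject: see \cite{Gor54,Har68}. An equally classical remedy is to charge each unit of catch its shadow price: see \cite{Cla80}. In practice a tax is announced for a season and then stays fixed. In this paper we ask how much revenue this restriction costs, and which tax makes the cost smallest.

Our starting point is the work of Rokhlin and Usov \cite{RokUso17}. They take a strictly concave growth function $b$ and continuous revenues, and charge the derivative $v'$ of the cooperative value function. Their Theorem 5 assumes that the concave hull of the aggregate revenue is differentiable at the golden rule catch. It states that for any $\eps,\delta>0$ there are revision dates for which myopic agents act $\eps$-optimally and eventually keep the biomass within $\delta$ of the golden rule level. The dates are constructed along the trajectory, as in \cite{IshKoi00}. They depend on the choices of the agents, and no rate is given. A discrete time version of the mechanism is studied in \cite{IliRok22}.

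The cost of holding a control fixed has been examined in numerical analysis. The standard first order estimates for discounted problems require the discount rate to dominate the Lipschitz constant of the dynamics \cite{CapIsh84,FruNov23}, which the golden rule excludes. On a finite horizon, relaxed controls can be rounded with error $O(h)$ \cite{SagBocDie12}, and higher orders are available for affine systems under additional conditions \cite{Vel97,Vel10}. For jump processes the leading term of the loss is found in \cite{Zho26}. In these works the control is chosen directly. A regulator acts only through a price, and cannot decide what an indifferent agent will do.

In Section \ref{sec:2} we describe the value function without concavity of $b$, under Assumptions \ref{as:1} and \ref{as:2} below. Several golden rule levels may then coexist, with thresholds between their basins of the kind found by Skiba \cite{Ski78}. In Section \ref{sec:3} we strengthen the theorem of \cite{RokUso17}. We remove both the concavity and the differentiability hypotheses, allow any calendar of mesh $h$ and any resolution of ties, and obtain the loss $o(h)$. For this the tax $v'$ is changed near the golden rule level; an example shows that some change is necessary. The loss can be reduced to $o(h/\log(1/h))$ if $b\in C^2$ and $b''\ne0$ at that level. It is $O(h^2)$ under a local condition which, for $b\in C^2$, holds for almost every discount rate.

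In Section \ref{sec:4} we prove that the first two rates are sharp. In particular, even for the Verhulst function and a concave Lipschitz revenue, it may be that no tax policy guarantees a loss $O(h^{1+\gamma})$ with $\gamma>0$. In Section \ref{sec:5} we compute the least loss asymptotically. There we assume that the optimal catch is locally Lipschitz on the way to a regular golden rule level, and that this level is either never reached or is maintained by non-resonant pulse fishing.

\section{Cooperative harvesting problem: the case of non-concave growth}
\label{sec:2}
Let $b\in C^1[0,1]$ be positive on $(0,1)$, with $b(0)=b(1)=0$, and put $B=\max|b'|$. Agent $i$ chooses a measurable rate $\alpha^i_t\in[0,\overline\alpha^i]$. His revenue function $f_i$ is continuous and non-negative, and $f_i(0)=0$. For a discount rate $\beta>0$ the biomass and the cooperative revenue are given by
$$\dot X_t=b(X_t)-q_t,\quad X_0=x,\quad q_t=\sum_{i=1}^n\alpha_t^i,\qquad
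J_n(x,\alpha)=\sum_{i=1}^n\int_0^\infty e^{-\beta t}f_i(\alpha^i_t)\,dt.$$
A strategy is \emph{admissible} if $X$ stays in $[0,1]$. Two assumptions are in force throughout.
\begin{assumption}\label{as:1}
The sum $\delta_*$ of the least maximum points of the $f_i$ exceeds $\max b$.
\end{assumption}
\begin{assumption}\label{as:2}
We have $b'(0)>\beta$, and the equation $b'=\beta$ has finitely many roots.
\end{assumption}
The first is taken from \cite{RokUso17}. For strictly concave $b$ the second says only that the golden rule level exists. Note that $|\dot X|\le\oq:=\sum_i\overline\alpha^i$. Below, $C$ and $\kappa$ denote positive constants which may change from line to line.

Let $\tF$ be the concave hull on $[0,\oq]$ of $F(q)=\max\{\sum f_i(u_i):\sum u_i=q\}$. It is continuous, and $\tF(0)=0$. Put
$$\hF(z)=\sum_{i=1}^n\max_u(f_i(u)-zu)=\max_q(\tF(q)-zq),\qquad Q(z)=\arg\max_q(\tF(q)-zq).$$
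The mapping $Q=-\partial\hF$ has a closed graph, and $Q(z)\ge Q(z')$ elementwise for $z<z'$. Its values are intervals, and all but countably many of them are points. Since $\min Q(0)=\delta_*$, the one-sided derivatives $\tF'_\pm(b(y))$ are finite and positive for $y\in(0,1)$.

Under the tax $z$, agent $i$ picks a maximum point $u_i$ of $f_i(u)-zu$. For any such choices
\begin{equation}\label{resp}
q=\sum u_i\in Q(z),\qquad \sum f_i(u_i)=\tF(q),
\end{equation}
and the largest choices add up to $\max Q(z)$. The function $D(z,q)=\hF(z)+zq-\tF(q)$ is non-negative and vanishes exactly for $q\in Q(z)$. By concavity of $\tF$,
\begin{equation}\label{breg}
D(z',q)\le(z-z')(q'-q),\qquad q\in Q(z),\quad q'\in Q(z').
\end{equation}

Let $v(x)$ be the supremum of $\int_0^\infty e^{-\beta t}\tF(q_t)\,dt$ over admissible $q$. Clearly $J_n\le v$, and Theorem \ref{th:1} will show that $v=\sup J_n$ on $(0,1)$. The function $v$ is bounded and non-decreasing, and static strategies give $\beta v\ge\tF(b)>0$ on $(0,1)$. It is locally Lipschitz there, because the zero catch leads from $y$ to a nearby $y'>y$ in time $O(y'-y)$. Admissibility implies $\int_0^\infty e^{-Bt}q_t\,dt\le x$, so $v(0+)=0$.

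Put $H(y,z)=b(y)z+\hF(z)$. By dynamic programming, $v$ is a viscosity solution of $\beta v=H(y,v')$ on $(0,1)$: see \cite[Chapters III, IV]{BarCap97}. We use only two consequences. The equation holds wherever $v'$ exists, and $\beta v(y)\le H(y,z)$ at any local maximum point $y$ of $v(y)-zy$.

Denote by $S=\{y\in(0,1):\beta v(y)=\tF(b(y))\}$ the set of optimal steady states.
\begin{lemma}\label{lem:1}
If $y\in S$, then $b'(y)=\beta$. In particular, $S$ is finite.
\end{lemma}
\begin{proof}
Put $\lambda=b'(y)$ and $z_\pm=\tF'_\pm(b(y))$. Let $\chi$ rise linearly from $0$ to $1$ on $[0,1]$, equal $1$ on $[1,N]$, fall linearly to $0$ on $[N,N+1]$, and vanish afterwards. For small $\eps>0$ the paths $y\pm\eps e^{\lambda t}\chi$ are generated by the admissible catches $b(y)\mp\eps e^{\lambda t}\dot\chi+o(\eps)$. They cannot improve on the static strategy. The terms of first order in $\eps$ therefore give
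$$z_+e^{(\lambda-\beta)N}\le z_-,\qquad z_+\le z_-e^{(\lambda-\beta)N}.$$
Letting $N\to\infty$, we get $\lambda=\beta$.
\end{proof}

For $y\in(0,1)\setminus S$ the convex function $H(y,\cdot)$ tends to $+\infty$ at both ends, and its minimum $\tF(b(y))$ is less than $\beta v(y)$. So the equation $H(y,z)=\beta v(y)$ has two roots $P_-(y)<P_+(y)$, and
$$Q(P_+(y))<b(y)<Q(P_-(y)).$$
The slopes of $H(y,\cdot)$ at the roots are locally bounded away from zero, so $P_\pm$ are locally Lipschitz. If $v'(y)$ exists, let $\rho(y)$ be the point of $Q(v'(y))$ nearest to $b(y)$, and put
$$s(y)=b(y)-\rho(y),\qquad \ell(y,q)=D(v'(y),q)=\beta v(y)-(b(y)-q)v'(y)-\tF(q).$$

\begin{lemma}\label{lem:2}
For each component $(l,r)$ of $(0,1)\setminus S$ there is $m\in[l,r]$ such that $v'=P_-$ on $(l,m)$ and $v'=P_+$ on $(m,r)$. On these intervals
\begin{equation}\label{ode}
s\,v''=(\beta-b')v'\quad\text{a.e.}
\end{equation}
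If $l=0$, then $m=0$, and if $r=1$, then $m=1$. In particular, $S\ne\emptyset$.
\end{lemma}
\begin{proof}
On a small interval around any point of $(l,r)$ there is a constant $z$ with $P_-<z<P_+$. Then $H(y,z)<\beta v(y)$, so $v(y)-zy$ has no local maximum. It therefore decreases up to some point and increases after it, where either part may be empty. We have $v'\in\{P_-,P_+\}$ a.e., and $P_\pm$ are continuous. Hence $v'=P_-$ on the first part and $v'=P_+$ on the second. A switch from $P_+$ to $P_-$ never occurs, and this gives $m$.

If $v''(y)$ exists, then the non-negative function $\ell(\cdot,\rho(y))$, which vanishes at $y$, has zero derivative there. This is (\ref{ode}).

Suppose that $l=0<m$. Near zero $s<0$ and $b'>\beta$, so $v$ is convex by (\ref{ode}), and $0<v(y)\le yv'(y)$. Since $\hF\ge0$, we get the contradiction $\beta v\ge bv'>\beta yv'\ge\beta v$.

Suppose that $m<r=1$. Near $1$ we have $0\le\rho<b$, so $\beta v=\tF(\rho)+sv'\le\tF(b)+bv'$. Hence $v'(y)\ge\kappa/(1-y)$, and $v$ is unbounded, which is false.
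\end{proof}

Define the \emph{target} $\hx\in S$ of an initial stock $x$ as $l$ for $x\in(l,m)$, as $r$ for the other points of $(l,r)$, and as $x$ for $x\in S$. At $x=m$ we understand $v'$ as the right derivative. Put
$$\hb=b(\hx),\qquad \hz=\begin{cases}\tF'_-(\hb),&x\le\hx,\\ \tF'_+(\hb),&x>\hx,\end{cases}\qquad Q(\hz)=[\hb-a,\hb+c],\quad a,c\ge0.$$
\emph{The proofs are written for $x\le\hx$.} For $x>\hx$ one reverses the order of stocks, of catches and of taxes.

\begin{lemma}\label{lem:3}
The interval $[x,\hx)$ splits into finitely many intervals on which $v'$ is positive and strictly monotone. On the last of them $v'$ decreases to $\hz$.
\end{lemma}
\begin{proof}
By (\ref{ode}) and Assumption \ref{as:2}, the bounded function $v'\ge0$ is piecewise monotone. Its limit $z$ at $\hx$ satisfies $H(\hx,z)=\tF(\hb)$, that is, $\hb\in Q(z)$. In particular $z>0$. Being a non-zero solution of the linear equation (\ref{ode}), $v'$ never vanishes, so the monotonicity is strict. For $y<\hx$ close to $\hx$ we have $Q(v'(y))<b(y)<\hb$, whence $v'(y)>\tF'_-(\hb)\ge z$. Thus $z=\hz$, and the last piece is decreasing.
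\end{proof}

The \emph{loss} of an admissible catch on $[t_0,t_1]$ is
$$\Lambda(t_0,t_1)=e^{-\beta t_0}v(X_{t_0})-e^{-\beta t_1}v(X_{t_1})-\int_{t_0}^{t_1}e^{-\beta t}\tF(q_t)\,dt.$$
It is additive in the interval, and non-negative by dynamic programming. For myopic agents $\Lambda(0,\infty)=v(x)-J_n(x,\alpha)$ by (\ref{resp}). While $X$ stays in an interval where $v$ is $C^1$,
\begin{equation}\label{loss1}
\Lambda(t_0,t_1)=\int_{t_0}^{t_1}e^{-\beta t}\ell(X_t,q_t)\,dt.
\end{equation}
A second formula comes from the integration by parts used for most rapid approach paths \cite{SpeSta75}. Put
$$u(y)=v(y)-v(\hx)-\hz(y-\hx),\quad g(y)=\hz\bigl(\hb+\beta(y-\hx)-b(y)\bigr),\quad R(q)=D(\hz,q).$$
Differentiating $e^{-\beta t}(v(\hx)+\hz(X_t-\hx))$, we obtain for every admissible catch
\begin{equation}\label{loss2}
\Lambda(t_0,t_1)=e^{-\beta t_0}u(X_{t_0})-e^{-\beta t_1}u(X_{t_1})+\int_{t_0}^{t_1}e^{-\beta t}\bigl(g(X_t)+R(q_t)\bigr)\,dt.
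\end{equation}

On $[x,\hx)$ the function $s$ is positive and lower semicontinuous. Put
$$\theta(y)=\int_x^y\frac{d\xi}{s(\xi)},\qquad T=\theta(\hx)\in[0,\infty].$$
Let $X^*_t=\theta^{-1}(t)$ for $t<T$ and $X^*_t=\hx$ for $t\ge T$. This path has the catch $\rho(X^*_t)$ before $T$ and $\hb$ afterwards. Its loss is zero, so it is optimal.

Call $\hx$ \emph{regular} if $b''(\hx)$ exists and is non-zero, and, for $q$ near $\hb$,
\begin{equation}\label{reg}
|z-\tF'_\pm(\hb)|\le C|q-\hb|\quad\text{whenever}\quad q\in Q(z),\quad \pm(q-\hb)>0.
\end{equation}
Condition (\ref{reg}) allows a kink at $\hb$. It holds, for instance, if $\tF$ is piecewise $C^2$.

\begin{lemma}\label{lem:4}
Let $x<\hx$, and let $b''(\hx)$ exist and be non-zero. For small $r=\hx-y>0$,
\begin{equation}\label{log}
r\log\Bigl(1+\frac{Br}{2s(y)}\Bigr)\le C\,(v'(y)-\hz).
\end{equation}
If, in addition, $\hx$ is regular or $T<\infty$, then $v'$ is Lipschitz on $[x,\hx)$.
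\end{lemma}
\begin{proof}
By (\ref{ode}), near $\hx$ we have $\kappa r\le -s(y)v''(y)\le Cr$ a.e. There $\rho$ is non-decreasing, so $s(y+t)\le s(y)+Bt$. Integrating $-v''$ over $[y,y+r/2]$ gives (\ref{log}).

If $T<\infty$, then $v'(y)-\hz\le CrT$. If $\hx$ is regular and $s(y)\le r$, then $0<\hb-\rho(y)\le(B+1)r$, and $v'(y)-\hz\le Cr$ by (\ref{reg}). In both cases (\ref{log}) shows that $r/s(y)$ is bounded. Hence so is $v''$.
\end{proof}

\begin{lemma}\label{lem:5}
Let $b'$ be absolutely continuous. For almost every $\beta\in(0,b'(0))$, Assumption \ref{as:2} holds and all points of $S$ are regular.
\end{lemma}
\begin{proof}
Let $E$ consist of the points $y\in(0,1)$ with $b'(y)>0$ such that $b''(y)$ does not exist or the monotone function $\tF'_+$ is not differentiable at $b(y)$. This set is null, since $b$ is a local diffeomorphism where $b'>0$. By absolute continuity, $b'(E\cup\{b''=0\})$ is null. For $\beta$ outside this image every root of $b'=\beta$ is regular and isolated. The roots form a compact subset of $(0,1)$, so there are finitely many.
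\end{proof}

\section{Rational taxation on a fixed calendar}
\label{sec:3}
A \emph{calendar of mesh $h$} is a sequence $0=\tau_0<\tau_1<\dots$ with $\tau_j\to\infty$ and $\tau_{j+1}-\tau_j\le h$. A \emph{policy} sets the tax for the period $[\tau_j,\tau_{j+1})$ as a function of the past. A \emph{response} is any measurable $\alpha$ such that each $\alpha^i_t$ maximizes $f_i(u)-zu$ at the current tax $z$. Thus indifferent agents may change their choice within a period. We write $x_j=X_{\tau_j}$.

Away from the target, the tax $v'$ of \cite{RokUso17} loses little. The catch need not be continuous in the tax, but its total variation is bounded.
\begin{lemma}\label{lem:6}
Let $h$ be small, $x_k\ge x$, and suppose that $x_j<\hx-\oq h$ and the tax $v'(x_j)$ is charged for $k\le j<m$. For any response, $\dot X\ge s(x_j)/2$ on these periods, and
\begin{equation}\label{transit}
\Lambda(\tau_k,\tau_m)\le e^{-\beta\tau_k}\,h\,\max_j o_j\sum_j d_j,\qquad \sum_jd_j\le C.
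\end{equation}
Here $o_j$ is the length of the interval $v'([x_j,x_{j+1}])$, and $d_j$ is the diameter of its image under $Q$.
\end{lemma}
\begin{proof}
Since $q_t\le\rho(x_j)<b(x_j)$, the stock does not fall below $x_j$. Near $\hx$ the function $b$ increases, so $\dot X\ge s(x_j)$. Elsewhere $s$ is bounded away from zero, and $\dot X\ge s(x_j)-B\oq h\ge s(x_j)/2$.

By (\ref{breg}), $\ell(X_t,q_t)\le o_jd_j$ on the $j$-th period, and (\ref{loss1}) gives the first inequality. Consider the intervals $[x_j,x_{j+1}]$ lying in one piece from Lemma \ref{lem:3}. Those with $j$ of a given parity have disjoint images under $v'$. As $Q$ is monotone, their $d_j$ add up to at most $\oq$. The number of intervals lying in no single piece is bounded.
\end{proof}

Close to the target we freeze the tax. For $x<\hx$ put
\begin{equation}\label{tax}
z_h(y)=\begin{cases}v'(y),&y\le\hx-2\oq h,\\ \zeta_h,&y>\hx-2\oq h.\end{cases}
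\end{equation}
If $a>0$, take $\zeta_h=\hz-h^2$. If $a=0$, take $\zeta_h\in(\hz,\hz+h^2]$ so close to $\hz$ that $Q(\zeta_h)\subset[\hb-h^2,\hb]$. In both cases $Q(\zeta_h)\ge\hb-h^2$.

\begin{theorem}\label{th:1}
Let $x\in(0,1)$ have the target $\hx$. For small $h$ and any calendar of mesh $h$ there is a policy with positive taxes such that every response is admissible and satisfies
$$\limsup_{t\to\infty}|X_t-\hx|\le3\oq h.$$
The policy can be chosen so that, uniformly in calendars and responses, the loss $v(x)-J_n(x,\alpha)$ is
\begin{itemize}
\item[(a)] $o(h)$, with no further assumptions;
\item[(b)] $o(h/\log(1/h))$, if $b\in C^2$ and $b''(\hx)\ne0$;
\item[(c)] $O(h^2)$, if $\hx$ is regular.
\end{itemize}
In {\rm(a)} and {\rm(c)} the tax is a function of the stock at the revision date, the same for all calendars of mesh $h$.
\end{theorem}
By Lemma \ref{lem:5}, for $b\in C^2$ and any continuous revenues, (c) applies to all $x$ for almost every $\beta\in(0,b'(0))$.
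\begin{proof}
\emph{Parts {\rm(a)} and {\rm(c)} for $x<\hx$.} Charge $z_h(x_j)$. By Lemma \ref{lem:6} there is a first date $\tau_m$ at which the stock lies in $I=[\hx-3\oq h,\hx-\oq h]$. It never leaves $I$ afterwards. Indeed, from the lower half of $I$ it rises, by at most $\oq h$ in a period. From the upper half it falls, by at most $\oq h$, because
$$b(y)\le\hb-\beta\oq h/2<\hb-h^2\le Q(\zeta_h),\qquad y\in I.$$

Let $\omega\ge h$ bound the oscillation of $v'$ on subintervals of $[x,\hx)$ of length $3\oq h$, and also bound $|b'(y)-\beta|$ for $|y-\hx|\le3\oq h$. We may take $\omega=o(1)$ by Lemma \ref{lem:3}, and $\omega=O(h)$ in case (c) by Lemma \ref{lem:4}. We claim that
\begin{equation}\label{main}
\Lambda(0,\infty)\le Ch\omega.
\end{equation}
Lemma \ref{lem:6} gives this bound for $\Lambda(0,\tau_m)$. On $I$ we have $|u|+|g|\le Ch\omega$. By (\ref{loss2}) it remains to estimate the integral of $R(q_t)$ over $t\ge\tau_m$. If $z$ is the current tax, then $R(q_t)\le(z-\hz)(\hb-q_t)$ by (\ref{breg}).

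If $a>0$, then $s\ge a/2$ near $\hx$, and (\ref{ode}) gives $v'-\hz\le Ch\omega$ on $I$. Hence $R(q_t)\le Ch\omega$.

If $a=0$, then $0<z-\hz\le\omega$ and $q_t\le\hb$, so $R(q_t)\le\omega(\hb-q_t)$. Now $\hb-q_t=\hb-b(X_t)+\dot X_t$ and $|X_t-\hx|\le3\oq h$. Integration by parts gives $\int_{\tau_m}^\infty e^{-\beta t}(\hb-q_t)\,dt\le Ch$.

This proves (\ref{main}), with one constant $C$ for all initial stocks in $[x,\hx-3\oq h]$.

\emph{The case $x=\hx$.} If $a=c=0$, the constant tax $\hz$ has zero loss. If $a>0$, charge $\hz+h^2$ when $x_j\le\hx-\oq h$, and $\hz-h^2$ otherwise. The catch is at most $\hb-a$ in the first case and at least $\hb$ in the second. So $X$ stays in $[\hx-2\oq h,\hx]$, and $R(q_t)\le\oq h^2$. By (\ref{loss2}) the loss is $o(h)$, and it is $O(h^2)$ if $b''(\hx)$ exists. The case $c>0$ is symmetric.

\emph{Part {\rm(b)} for $x<\hx$.} If $T<\infty$, then Lemma \ref{lem:4} and (\ref{main}) give $O(h^2)$. Let $T=\infty$. Then $\inf s=0$, and there is a least $y^*\in[x,\hx)$ with $s(y^*)\le\sqrt h$. As $h\to0$ we have $y^*\to\hx$. By (\ref{log}), either $\hx-y^*\le h^{1/4}$, or $(\hx-y^*)\log(1/h)\le C(v'(y^*)-\hz)$. Hence
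$$r:=\hx-y^*+\oq h=o(1/\log(1/h)).$$
Charge $v'(x_j)$ while $x_j<y^*-\oq h$. Since $|v''|\le C/\sqrt h$ on $[x,y^*]$, this stage loses $O(h^{3/2})$ by Lemma \ref{lem:6}.

Now restart the clock, and let $X^*$ be the optimal path from the current stock. Its catch $q^*_t=\rho(X_t^*)$ is non-decreasing. The price $p_t=v'(X^*_t)$ satisfies $\dot p=(\beta-b'(X^*))p$, so $0<-\dot p\le Cr$. Choose $z^\circ\in(p_0,p_0+h)$ such that $Q(z^\circ)$ is a point $q^\circ$. Then $q^\circ\le q_0^*$.

At the date $\tau_j$ charge $z^\circ$ if the catch $q^\circ$ leads to $x_{j+1}\le X^*_{\tau_{j+1}}$. Otherwise charge $p_{\tau_{j+1}}$. On periods of this second kind $q^*_t\le q_t\le q^*_{\tau_{j+1}}$, and therefore
\begin{equation}\label{excess}
\int_0^\infty(q_t-q_t^*)^+dt\le\oq h.
\end{equation}

Put $E=X^*-X$ and $\Delta_j=q^*_{\tau_j}-q^\circ$. We show by induction that $0\le E_{\tau_j}\le2h\Delta_j$. The lower bound is preserved by the rule on periods of the first kind, and by comparison on those of the second. On a period of the first kind $\dot E\le B|E|-\Delta_j$, so $E$ cannot cross the level $2h\Delta_j$ if $2Bh\le1$. On a period of the second kind, the catch $q^\circ$ would have ended above $X^*_{\tau_{j+1}}$, and the actual catch ends at most $he^{Bh}\Delta_{j+1}\le 2h\Delta_{j+1}$ lower than that. The induction is complete. It gives admissibility, the bound on $\limsup|X_t-\hx|$, and $|E|\le Ch$.

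We have $q^*-q=b(X^*)-b(X)-\dot E$. Integrating by parts, we find that the loss of this stage is
$$\int_0^\infty e^{-\beta t}\Bigl(D(p_t,q_t)+p_t\bigl[b(X^*_t)-b(X_t)-b'(X_t^*)E_t\bigr]\Bigr)dt.$$
The square bracket is $O(h^2)$. By (\ref{breg}) and (\ref{excess}), periods of the second kind contribute $O(h^2)$ to the integral of $D$. On periods of the first kind $D(p_t,q_t)\le Cr(1+t)(q_t^*-q_t)$. Finally, (\ref{excess}) and another integration by parts give
$$\int_0^\infty(1+t)e^{-\beta t}(q^*_t-q_t)^+dt=\int_0^\infty(1+t)e^{-\beta t}(q^*_t-q_t)\,dt+O(h)=O(h).$$
The total loss is $O(h^{3/2}+rh)$, which proves (b).
\end{proof}

The unmodified tax $v'$ can fail on a fixed calendar. Let $b(y)=y(1-y)$ and $\beta=1/2$, so that $\hx=1/4$ and $\hb=3/16$. Take $f_1(u)=2u$ and $f_2(u)=u$ on $[0,\hb]$. Then $v'>2$ to the left of $\hx$, and $v'<1$ to the right. Let $\tau_j=jh$. For all but countably many $x$, no $x_j$ equals $\hx$, so the agents always fish together or rest together. Hence
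$$J_2=\frac32\int_0^\infty e^{-\beta t}q_t\,dt=\frac32\Bigl(x+\int_0^\infty e^{-\beta t}(b(X_t)-\beta X_t)\,dt\Bigr)\le\frac32\Bigl(x+\frac18\Bigr).$$
Near $\hx$ the right side is close to $9/16$, while $v(\hx)=3/4$. The loss thus stays away from zero however small $h$ is. Here $\hx$ is regular, so the tax of Theorem \ref{th:1} loses only $O(h^2)$.

\section{Rational taxation: the worst case}
\label{sec:4}
From now on $\tau_j=jh$. The least loss which the regulator can guarantee is
$$L_h(x)=\inf_{\text{policies}}\ \sup_{\text{responses}}\bigl(v(x)-J_n(x,\alpha)\bigr).$$
Here taxes may be any real numbers, and an inadmissible response has infinite loss. For lower bounds we use the \emph{largest response}, whose catch $\max Q(z)$ is constant on each period.

\begin{theorem}\label{th:2}
Let $\eta(h)>0$ be non-decreasing, with $\eta(0+)=0$. Under Assumptions \ref{as:1} and \ref{as:2}, with a single agent, the following examples exist.
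\begin{itemize}
\item[(a)] There are a strictly concave $b\in C^1$, a discount rate and a linear revenue such that $L_h(\hx)\ge\eta(h)h$ for all small $h$.
\item[(b)] For $b(y)=y(1-y)$, $\beta=1/2$ and $x=1/8$ there is a concave Lipschitz revenue such that $L_h(x)\ge\eta(h)h/\log(1/h)$ along a sequence $h\to0$.
\end{itemize}
\end{theorem}
\begin{proof}
(a) Take an odd, continuous, strictly increasing $\psi$ with $\psi(r)^2\ge\eta(\sqrt r)$ for small $r>0$. Put
$$\hx=\frac14,\qquad \beta=\int_{1/4}^{3/4}\psi(t)\,dt,\qquad b(y)=\int_0^y(\beta-\psi(t-\hx))\,dt,$$
and $f(u)=u$ on $[0,\oq]$, where $\oq>\max b$. Then $R=0$ and $g(y)=\int_0^{|y-\hx|}\psi$. The largest response is $0$ or $\oq$. On each period $X$ is monotone, and near $\hx$ its speed is at least some $\nu>0$. So $|X-\hx|\ge\nu h/4$ during at least half of each period. By (\ref{loss2}), for small $h$,
$$L_h(\hx)\ge\kappa h\psi(\nu h/8)\ge\kappa h\sqrt{\eta(h)}\ge\eta(h)h.$$

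(b) We arrange that the optimal speed drops by integer factors $N_1,N_2,\dots$ at certain stock levels. The regulator then has no cheap way to shift the passage of these levels relative to the calendar.

\emph{Construction.} Here $\hx=1/4$. The integers $N_k\ge2$ will be chosen successively, each sufficiently large. Put $y_0=1/16$, $r_0=\hx-y_0$, $w_0=0$, and for $k\ge1$
$$r_k=\frac{2^{-k}}{\log(1+N_k)},\quad y_k=\hx-r_k,\quad \eps_k=\frac{b(y_k)-w_{k-1}}{N_k},\quad w_k=b(y_k)-\eps_k.$$
We require $r_k\le r_{k-1}/2$ and $4\eps_k\le r_k$. Then $w_k$ increases strictly to $\hb$. Let $s=b-w_k$ on $[y_k,y_{k+1})$, and
$$P(y)=\exp\int_y^{\hx}\frac{2(\hx-\xi)}{s(\xi)}\,d\xi.$$
For $k\ge1$ we have $s(y_k+t)\ge\eps_k+t/2$ on this interval, and $\eps_k\ge r_k/(2N_k)$. So the integral over $[y_k,y_{k+1}]$ is at most $4r_k\log(1+N_k)=2^{2-k}$, and $P$ is bounded.

Define $f$ on $[0,1]$ by $f(0)=0$, with slope $P(y_k)$ on $(w_{k-1},w_k)$ and slope $1$ on $(\hb,1)$. It is concave and Lipschitz, and $Q(P(y))=\{w_k\}$ on $(y_k,y_{k+1})$. Differentiation shows that $V(y)=H(y,P(y))/\beta$ satisfies $V'=P$. Hence any path in $[y_0,\hx]$ has the payoff
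$$V(X_0)-\int_0^\infty e^{-\beta t}D(P(X_t),q_t)\,dt.$$
The integral vanishes for the path with speed $s$, stopped at $\hx$. The optimal path also stays in $[y_0,\hx]$. Therefore $v=V$ and $v'=P$ there.

\emph{Estimates of $\ell$.} Fix $k\ge1$. In the rest of the proof the constants depend only on $N_1,\dots,N_{k-1}$. Since $w_k-w_{k-1}\ge r_{k-1}/8$, there is such a constant $\gamma>0$ with $w_i-w_{i-1}\ge\gamma$ for $1\le i\le k$. We have $|v''|\ge r_k$ on $[y_0,y_k]$, and
$$P(y_k)-P(y_{k+1})\ge P(y_k)-P(y_k+2\eps_k)\ge\int_0^{2\eps_k}\frac{r_k\,dt}{\eps_k+t}\ge r_k.$$
In particular $\ell(y_k,q)\ge r_k(q-w_k)$ for $q\ge w_k$. Using $\partial_y\ell(y,q)=v''(y)(q-\rho(y))$, we obtain
\begin{align}
\ell(y,w_i)&\ge\gamma r_k\dist(y,[y_i,y_{i+1}]),&& i<k,\quad y\in[y_0,y_k],\label{e1}\\
\ell(y,q)&\ge\gamma r_k(y_k-y)+r_k(q-w_k),&& q\ge w_k,\quad y\in[y_0,y_k],\label{e2}\\
\ell(y,w_{k-1})&\ge\gamma r_k,&& y\in[y_k+2\eps_k,\hx).\label{e3}
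\end{align}

\emph{An almost conserved phase.} The largest response takes only the values $w_0,w_1,\dots$ and $1$. Define integers $M(w_i)=N_{i+1}\cdots N_{k-1}$ for $i<k$, so that $M(w_{k-1})=1$, and put $M(q)=0$ for $q\ge w_k$. Define $\Phi$ on $[y_0,y_k]$ by
$$\Phi(x)=0,\qquad \Phi'(y)=\frac{M(w_i)}{b(y)-w_i},\quad y\in[y_i,y_{i+1}],\quad i<k.$$
The pieces agree at $y_i$, because $b(y_i)-w_{i-1}=N_i(b(y_i)-w_i)$. Thus $\kappa\le\Phi'\le C$, and $\Phi'$ is $C$-Lipschitz. By (\ref{e1}) and (\ref{e2}), for all the above values of $q$,
\begin{equation}\label{phase0}
|\Phi'(y)(b(y)-q)-M(q)|\le C\bigl(\ell(y,q)/r_k+\eps_k\bigr),\qquad y\in[y_0,y_k].
\end{equation}

Choose $h\in[N_k^{-1/2},2N_k^{-1/2}]$ with $\Phi(y_k)\in h(\mathbb Z+1/2)$. As $N_k\to\infty$ we have $\eps_k=o(h)$ and $h=o(r_k)$. Suppose that some policy loses at most $\delta r_kh$ against the largest response. Let $\sigma$ be the smaller of $\Phi(y_k)+3$ and the exit time of $X$ from $(y_0,y_k)$. If $\delta$ is a small constant and $N_k$ is large, then (\ref{loss1}) and (\ref{phase0}) give
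\begin{equation}\label{phase}
\Bigl|\Phi(X_t)-\int_0^tM(q_\xi)\,d\xi\Bigr|\le\frac h4,\qquad t\le\sigma.
\end{equation}
The integral is non-negative, so $X_\sigma\ne y_0$. At revision dates it belongs to $h\mathbb Z$.

Suppose that $X_\sigma<y_k$. Then $\sigma=\Phi(y_k)+3$, and by (\ref{phase}) we have $M(q_t)=0$ on a subset of $[0,\sigma]$ of measure at least $2$. Also $\Phi(y_k)-\Phi(x_j)\ge h/4$ for $jh\le\sigma$. On a period with $M=0$ we have $\dot X\le\eps_k$, and so $y_k-X_t\ge\kappa h$. By (\ref{e2}) the loss is at least $\kappa r_kh$.

Suppose that $X_\sigma=y_k$. Let $jh<\sigma\le(j+1)h$, and let $q$ be the catch on this period. By (\ref{phase}), $M(q)(\sigma-jh)$ is within $h/4$ of $h(\mathbb Z+1/2)$. Hence $q=w_i$ with $i<k$. If $i\le k-2$, then by (\ref{e1}) we have $\ell(X_t,q)\ge\ell(y_k-h,w_i)\ge\kappa r_k$ throughout the period. If $i=k-1$, then $\sigma-jh\le3h/4$. In the last eighth of the period $X_t\ge y_k+\gamma h/8\ge y_k+2\eps_k$, and (\ref{e3}) applies. Again the loss is at least $\kappa r_kh$.

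These constants $\kappa$ do not depend on $\delta$, so for small $\delta$ we have a contradiction. Thus, for all large $N_k$ and whatever the later choices,
$$L_h(x)\ge\delta r_kh\ge\frac{2^{-k}\delta\,h}{3\log(1/h)}.$$
It remains to take $N_k$ so large that $\eta(h)\le2^{-k}\delta/3$ and $h\le1/k$.
\end{proof}

\section{The asymptotically best tax}
\label{sec:5}
In this section we add the following condition.
\begin{assumption}\label{as:3}
The level $\hx$ is regular and is the target of all points near the segment joining $x$ and $\hx$. On this segment, with $\hx$ removed, $Q(v'(y))=\{\rho(y)\}$ and $\rho$ is locally Lipschitz. Either $T=\infty$, or $a>0$ and $c>0$.
\end{assumption}
The requirement on targets is automatic for strictly concave $b$. We call $a,c>0$ the \emph{pulse case}. In it $|s|$ is bounded away from zero near $\hx$, so $T<\infty$. Put
$$A=\int_x^{\hx}e^{-\beta\theta(y)}G(y)\,dy,\qquad G=(b'-\beta)v'\rho',\qquad \Gamma=\frac{\hz\,|b''(\hx)|}{\beta}\,e^{-\beta T}.$$
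By (\ref{ode}) and Lemma \ref{lem:3}, $0\le A<\infty$. In the pulse case with $a/c$ rational, let $d$ be the largest number of which both $a$ and $c$ are integer multiples. Otherwise put $d=0$.

The first lemma concerns the approach to the target.
\begin{lemma}\label{lem:7}
Let $0<t_1<T$, and let $A(t_1)$ be the integral $A$ with the upper limit $X^*_{t_1}$.
\begin{itemize}
\item[(a)] If the catches are constant on periods and converge to $\rho(X^*)$ uniformly on $[0,t_1]$ as $h\to0$, then $\liminf h^{-2}\Lambda(0,t_1)\ge A(t_1)/24$.
\item[(b)] Under the tax $v'(x_j+\vartheta hs(x_j))$, the quantity $h^{-2}\Lambda(0,t_1)$ tends to $A(t_1)/24$ for $\vartheta=1/2$, and to $A(t_1)/6$ for $\vartheta=0$.
\end{itemize}
\end{lemma}
\begin{proof}
In (b) we have $q_t=\rho(X_t)+O(h)$, so the hypothesis of (a) holds by the Gronwall inequality. In both cases $X\to X^*$ and $\dot X\to s(X^*)>0$ uniformly. Put
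$$\lambda_h(y)=\frac{\Lambda(jh,(j+1)h)}{h^2(x_{j+1}-x_j)},\qquad y\in[x_j,x_{j+1}),\quad (j+1)h\le t_1,$$
and $\lambda_h=0$ elsewhere. Then $h^2\int\lambda_h$ is the loss on the complete periods in $[0,t_1]$.

By (\ref{ode}), $v\in C^2[x,\hx)$. For almost every $y\in(x,X_{t_1}^*)$ the derivative $\rho'(y)$ exists and $v''(y)\ne0$. Fix such a point. Then $\hF$ has the second derivative $-\rho'(y)/v''(y)$ at $v'(y)$. On the period in which $X$ passes $y$ we have $t\to\theta(y)$, and $p_t=v'(X_t)$ satisfies
$$p_t=v'(y)+O(h),\qquad \dot p_t=v''(y)s(y)+o(1).$$
Note that $\hF''(v'(y))\,(v''(y)s(y))^2=G(y)s(y)$.

Let angle brackets denote the mean over this period. Since $q$ is constant, Taylor's formula gives
$$\langle\ell(X,q)\rangle\ge\langle\hF(p)\rangle-\hF(\langle p\rangle)=\frac{h^2}{24}G(y)s(y)+o(h^2).$$
So $\liminf\lambda_h(y)\ge e^{-\beta\theta(y)}G(y)/24$, and Fatou's lemma proves (a).

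In (b), if $z$ is the tax, then $\ell=\hF(p_t)-\hF(z)-\hF'(z)(p_t-z)$. Hence
$$\langle\ell\rangle=\frac{h^2}2G(y)s(y)\int_0^1(t-\vartheta)^2dt+o(h^2).$$
By (\ref{breg}), $\ell\le Ch^2$ on $[0,t_1]$, and bounded convergence completes the proof.
\end{proof}

The second lemma concerns pulse fishing. Call a continuous function on $[0,N]$ a \emph{zigzag} if its slope on each $[j,j+1]$ is $a$ or $-c$. We reduce zigzags to a rotation of the circle, a device familiar from sigma-delta modulation \cite{Gra89}. Put
$$\mu_-=a^2+c^2-d^2,\qquad \mu_+=a^2+c^2+2d^2,\qquad \mu_0=a^2+c^2+3(a-c)^2.$$
\begin{lemma}\label{lem:8}
Let $a,c>0$. As $N\to\infty$, uniformly over zigzags $Y$, the quantity $\frac{12}N\int_0^NY^2$ is
\begin{itemize}
\item[(a)] at least $\mu_--o(1)$;
\item[(b)] at most $\mu_++o(1)$, if $|Y|\le(a+c)/2$;
\item[(c)] equal to $\mu_0+o(1)$, if $d=0$ and $-c\le Y\le a$.
\end{itemize}
\end{lemma}
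\begin{proof}
Write $Y_j=Y(j)$. A step with slope $w$ contributes $(Y_j^2+Y_{j+1}^2)/2-w^2/6$ to the integral, and $w^2=(a-c)w+ac$. Hence
$$\int_0^NY^2=\sum_{j=1}^{N-1}Y_j^2-\frac{Nac}6+\Bigl[\frac{Y_0^2+Y_N^2}2-\frac{(a-c)(Y_N-Y_0)}6\Bigr].$$
The bracket is bounded below, and it is bounded in (b) and (c). Furthermore, $Y_j\equiv Y_0+ja$ modulo $a+c$. We have $|Y_j|\ge\dist(Y_j,(a+c)\mathbb Z)$, with equality in (b).

If $d=0$, then by Weyl's theorem the averages of a Riemann integrable function along this orbit tend to its mean over the circle, uniformly in $Y_0$. The mean of the squared distance is $(a+c)^2/12$. The mean of $y^2$ over $[-c,a]$ is $(a^2-ac+c^2)/3$.

If $d>0$, the orbit is periodic. Its representatives in $[-(a+c)/2,(a+c)/2)$ are $(a+c)/d$ points with spacing $d$. Their variance is $((a+c)^2-d^2)/12$, and their mean is at most $d/2$ in modulus.

Subtracting $ac/6$ in each case gives the assertions.
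\end{proof}

\begin{theorem}\label{th:3}
Under Assumptions \ref{as:1}--\ref{as:3},
$$\frac{A+\Gamma\mu_-}{24}\le\liminf_{h\to0}\frac{L_h(x)}{h^2}\le\limsup_{h\to0}\frac{L_h(x)}{h^2}\le\frac{A+\Gamma\mu_+}{24}.$$
In particular, if $T=\infty$ or $a/c$ is irrational, then
\begin{equation}\label{exact}
L_h(x)=\frac{A+\Gamma(a^2+c^2)}{24}\,h^2+o(h^2).
\end{equation}
In these two cases the tax $v'(x_j)$ loses at least $(4A+\Gamma\mu_0)h^2/24-o(h^2)$ against the largest response.
\end{theorem}
\begin{proof}
In the pulse case $v'$ tends to $\hz$ from both sides, and $b''(\hx)<0$ by Lemma \ref{lem:3} and (\ref{ode}). Put $k=\hz|b''(\hx)|/2$. Near $\hx$, equation (\ref{ode}) and Taylor's formula give
\begin{equation}\label{local}
|v'(y)-\hz|\ge\kappa(y-\hx)^2,\quad -C|y-\hx|^3\le u(y)\le0,\quad g(y)\sim k(y-\hx)^2.
\end{equation}
For a block of $N$ periods starting at $jh$, put
$$W=\frac1{Nh^3}\int_{jh}^{(j+N)h}(g(X_t)+R(q_t))\,dt,\qquad Y^h(t)=\frac{X_{(j+t)h}-\hx}h,\quad t\in[0,N].$$

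\emph{Upper bound.} Fix $t_1<T$, and charge $v'(x_j+hs(x_j)/2)$ at the dates before $t_1$. By Lemma \ref{lem:7} this loses $(A(t_1)/24+o(1))h^2$. If $T=\infty$, continue with (\ref{tax}). By (\ref{main}) the further loss is at most $Ce^{-\beta t_1}h^2$, with $C$ independent of $t_1$. It remains to let $t_1\to\infty$.

In the pulse case continue with $v'(x_j)$ while $x_j<\hx-3\oq h$. By (\ref{transit}), for $t_1$ close to $T$ this stage loses at most $Ch^2(\hb-a-\rho(X^*_{t_1})+o(1))$, and $\rho(X^*_{t_1})\to\hb-a$ as $t_1\to T$. After that, or from the start if $x=\hx$, charge
\begin{equation}\label{best}
\hz+h^3\quad\text{if}\quad x_j<\hx+\frac{c-a}2\,h,\qquad\qquad \hz-h^3\quad\text{otherwise}.
\end{equation}
Uniformly in responses, $\dot X$ equals $a+o(1)$ or $-c+o(1)$ respectively, and $R(q_t)\le\oq h^3$. After a bounded number of periods we therefore have $|X_t-\hx|\le((a+c)/2+o(1))h$ forever.

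For fixed $N$, all limit points of $Y^h$ over these later blocks are zigzags as in Lemma \ref{lem:8}(b). So, given $\eps>0$, for large $N$ and then small $h$, all such blocks have $W\le k\mu_+/12+\eps$. By (\ref{loss2}) and (\ref{local}), the last stage loses at most
$$\beta^{-1}e^{-\beta t_1}\bigl(k\mu_+/12+\eps+o(1)\bigr)h^2,$$
where $t_1=0$ if $x=\hx$. Let $\eps\to0$ and $t_1\to T$.

\emph{Lower bound.} It suffices to consider a sequence $h\to0$ and policies whose largest responses lose $O(h^2)$. Along subsequences, $X$ converges locally uniformly and $q$ converges weakly. The concave payoff is weakly upper semicontinuous, so any limit is optimal. By (\ref{loss1}), the limit has $q_t\in Q(v'(X_t))$ a.e.\ while it is near the segment and different from $\hx$. It thus moves towards $\hx$ with speed $s$ and cannot leave $\hx$. Hence $X\to X^*$ locally uniformly.

Let $t_1<T$. Each period starting in $[0,t_1]$ contains a time at which $\ell(X_t,q_t)\le Ch$. The function $\ell$ is continuous, and $\ell(X^*_t,q)=0$ only for $q=\rho(X_t^*)$. By compactness, $q\to\rho(X^*)$ uniformly on $[0,t_1]$. Applying Lemma \ref{lem:7}(a) and letting $t_1\to T$, we get
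\begin{equation}\label{low1}
\liminf h^{-2}\Lambda(0,T)\ge A/24.
\end{equation}
This settles the case $T=\infty$.

In the pulse case fix $\eps>0$ and $t_2>T+\eps$. Let $r$ be the minimum of $|X_t-\hx|$ on $[T,T+\eps]$, attained at $t_0$. We claim that $r=O(h)$. If $r>0$, the path stays on one side of $\hx$ on this interval, say the left. There $\ell(y,q)\ge R(q)+(v'(y)-\hz)(q-\hb+a)$ and $\ell\ge0$. Hence
$$\ell(X_t,q_t)\ge\kappa r^2(q_t-\hb+a)^+.$$
Since $X\to\hx$, we have $\int_T^{T+\eps}(q_t-\hb+a)\,dt\to a\eps$, and the claim follows. Now (\ref{loss2}) and (\ref{local}) give
\begin{equation}\label{low2}
\Lambda(t_0,t_2)\ge\int_{t_0}^{t_2}e^{-\beta t}(g(X_t)+R(q_t))\,dt-O(h^3),
\end{equation}
with a non-negative integrand.

Fix $N$, and take any sequence of blocks in $[t_0,t_2]$ with bounded $W$. By (\ref{local}) the Lipschitz functions $Y^h$ are bounded. On each period $R(q)\to0$, while a largest response never lies in $(\hb-a,\hb+c)$. So the catches approach $\{\hb-a,\hb+c\}$, and all limit points of $Y^h$ are zigzags. By Lemma \ref{lem:8}(a), for large $N$ and then small $h$, every block in $[t_0,t_2]$ has $W\ge k\mu_-/12-\eps$. Sum over consecutive blocks in (\ref{low2}), and let $h\to0$, $\eps\to0$, $t_2\to\infty$. We get $\liminf h^{-2}\Lambda(T,\infty)\ge\Gamma\mu_-/24$. Together with (\ref{low1}), this is the lower bound.

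\emph{The tax $v'(x_j)$.} Repeat the last argument. By Lemma \ref{lem:7}(b), the bound (\ref{low1}) holds with $4A$ in place of $A$. On $[t_0,t_2]$ the speed is $a+o(1)$ if $x_j<\hx$, and $-c+o(1)$ otherwise. So, apart from a bounded number of periods after $t_0$, the limiting zigzags lie in $[-c,a]$. Lemma \ref{lem:8}(c) then replaces $\mu_-$ by $\mu_0$.
\end{proof}

For rational $a/c$ we have not determined the exact constant. The order of the loss is still exactly $h^2$, since $\mu_-\ge\max(a,c)^2$.

To illustrate the result, take $b(y)=y(1-y)$, $0<\beta<1$, and $n$ agents with $f_i(u)=u$ on $[0,\overline\alpha]$, where $n\overline\alpha>1/4$. Then $\hz=1$, $a=(1-\beta^2)/4$, $c=n\overline\alpha-a$ and $A=0$. For irrational $a/c$, formula (\ref{exact}) becomes
$$L_h(x)\sim\frac{e^{-\beta T}(a^2+c^2)}{12\beta}\,h^2.$$
The marginal value tax opens the season as soon as the stock exceeds $\hx$. The rule (\ref{best}) uses the threshold $\hx+(c-a)h/2$ instead, which centres the oscillations of the stock at $\hx$. Asymptotically, the first rule loses at least $1+3(c-a)^2/(a^2+c^2)$ times as much as the second. This factor tends to $4$ as the fleet grows.

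\end{document}
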